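# The Growth of Error in the Estimation of Sparse Hessian Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Hessian matrix of order $n$ can be estimated from a small number $p$ of gradient differences, but economical schemes may magnify the errors in those differences. We ask how small the magnification can be made for a given $p$. The directions are arbitrary, subject to a bound on the steplength, and so is the recovery procedure.

We determine the exponent of the least magnification, in the worst case over patterns and up to an absolute constant factor. For patterns of degeneracy at most $d$, with $d\ge2$ and $p$ at least a constant multiple of $d$, the answer is $n^{\Theta(1/\rho)}$, where $\rho=p/d+\max(0,p-d^2)$. For patterns of cyclic (acyclic) chromatic number at most $k$, it is $n^{\Theta(k/p)}$ when $k\le p<k(k+1)/2$. Both statements ignore factors polynomial in $p$. For chordal patterns the end of the latter range is an exact threshold between polynomial magnification and none. The lower bounds persist for independent Gaussian errors and for adaptive, randomized methods.

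## 1. Introduction

Let $H=\nabla^2f(x)$ have order $n$ and a known sparsity pattern, in which the whole diagonal is treated as nonzero. Let $G$ be the adjacency graph of the pattern. Given a largest steplength $h$ and a direction $z\in[-1,1]^n$, one further gradient evaluation yields

$$h^{-1}[\nabla f(x+hz)-\nabla f(x)]=Hz+\text{error},\tag{1.1}$$

where the error comes from truncation and roundoff. One would like to recover $H$ from few directions without magnifying this error. This paper is about the conflict between the two aims.

Curtis, Powell, and Reid [1974] obtained directions from a partition of the columns. Powell and Toint [1979] showed that symmetry can be used either *directly*, by reading each unknown from a single difference, or by *substitution*. Coleman and Moré [1984] identified the partitions that permit direct recovery with the *path colorings* of $G$, now called star colorings. These are the proper colorings with no two-colored path on four vertices. Direct recovery does not magnify errors at all.

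Coleman and Cai [1984] treated substitution by means of *cyclic colorings*, now called acyclic colorings. These are the proper colorings with no two-colored cycle.

**Theorem 1.1** (Coleman and Cai). A partition permits recovery by substitution if and only if it is a cyclic coloring of $G$. With equal steplengths and $n\ge2$, the substitutions can be ordered so that the largest error is magnified by at most $n/2$.

Write $\chi_\pi(G)$ and $\chi_o(G)$ for the least numbers of colors in a path coloring and a cyclic coloring. Albertson, Chappell, Kierstead, Kündgen, and Ramamurthi [2004] proved that $\chi_o(G)\le k$ implies $\chi_\pi(G)\le2k^2-k$. Fertin, Raspaud, and Reed [2004] proved that treewidth at most $k-1$ implies $\chi_\pi(G)\le k(k+1)/2$, and Albertson et al. showed this to be sharp. Thus $k$ directions give at most linear growth of error, and about $k^2$ give none.

Directions need not come from a partition. Newsam and Ramsdell [1983] used general directions for Jacobian matrices; Griewank and Walther [2008] discuss the conditioning of this approach, and Fowkes, Gould, and Scott [2024] study the computation of sparse Hessians from general secant equations. Coleman and Cai left open whether elimination schemes of this kind are worthwhile.

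In exact arithmetic the relevant parameter is degeneracy. A graph is *$d$-degenerate* if every nonempty subgraph has a vertex of degree at most $d$. If $d$ is the least such number, then $d+1$ generic directions determine $H$, and counting unknowns in a subgraph shows that more than $d/2$ are needed. Amsel et al. [2026] and Musco and Ramesh [2026] consider exact products with a matrix that only approximately has the given pattern. The latter authors use $O(d\log n)$ products at fixed accuracy. None of these results says how much the errors in (1.1) must grow when the number of directions is limited.

We answer that question for all methods at once. In the worst case over $d$-degenerate patterns, with $d\ge2$ and $p\ge Cd$, the least growth is

$$n^{\Theta(1/\rho)},\qquad \rho=\frac pd+\max(0,\,p-d^2),\tag{1.2}$$

up to factors polynomial in $p$. So each of the first $d^2$ directions contributes only $1/d$ to $\rho$, while each later one contributes a full unit. For fixed $d\ge2$ and $\ell\ge1$, it follows that the number of directions needed to guarantee growth $O(n^{1/\ell})$ is $\Theta(\min(d\ell,\ d^2+\ell))$.

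We also show that the quadratic gap between cyclic and path coloring is not a defect of direct methods. There are patterns with $\chi_o(G)\le k$ on which every method with fewer than $k(k+1)/2$ directions suffers polynomial growth.

Section 2 defines the problem and states the results. Section 3 constructs the patterns that force growth, and Section 4 gives the matching algorithms. Section 5 lists what remains open.

## 2. Error Growth and Cyclic Coloring

Let $\mathrm{Sym}(G)$ be the space of symmetric matrices with pattern $G$. An *unknown* is a diagonal position or an edge. Collect the directions as the columns of an $n\times p$ matrix $S$ with entries in $[-1,1]$, and call its row $s_v$ the *seed* of vertex $v$. Row $u$ of $ZS$ is then $\sum_vZ_{uv}s_v$. We write $\|\cdot\|_{\max}$ for the largest absolute entry and $|\cdot|$ for the Euclidean norm.

The data are $HS+\Delta$, where $\|\Delta\|_{\max}\le\epsilon$. This is the error model of Theorem 1.1.

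**Definition.** For an unknown $e$, let

$$\mathrm{err}(e)=\sup\{|Z_e|:\ Z\in\mathrm{Sym}(G),\ \|ZS\|_{\max}\le1\}.$$

The *growth factor* of $S$ is $\kappa(G,S)=\max_e\mathrm{err}(e)$, and $\kappa_p(G)=\inf_S\kappa(G,S)$.

The least worst-case error in $H_e$ is exactly $\epsilon\cdot\mathrm{err}(e)$. No procedure does better, because $\epsilon Z$ and $-\epsilon Z$ are both consistent with zero data. Linear programming duality supplies a linear formula that does as well. Deterministic adaptive choice of directions does not help, since zero data fix the directions. These are standard facts of optimal recovery; see Traub, Wasilkowski, and Woźniakowski [1988].

Clearly $\kappa_p(G)$ is nonincreasing in $p$. The results quoted above give $\kappa_p(G)\le n$ for $p\ge\chi_o(G)$, and $\kappa_p(G)=1$ for $p\ge\chi_\pi(G)$.

**Growth Problem:** Determine how large $\kappa_p(G)$ can be, given $n$, $p$, and the sparsity of $G$.

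Although no partition appears in this problem, cyclic coloring cannot be avoided.

**Theorem 2.1.** Every graph satisfies $\chi_o(G)\le(2\kappa_p(G)+1)^p$. Hence a family of patterns can be estimated with a bounded number of directions and bounded growth if and only if its cyclic chromatic number is bounded.

**Proof.** Let $\kappa=\kappa(G,S)$ be finite. Divide $[-1,1]^p$ into $(\lfloor2\kappa\rfloor+1)^p$ cubes of side less than $1/\kappa$, and color each vertex by the cube containing its seed.

If adjacent vertices $u,v$ have the same color, put $Z_{uu}=Z_{vv}=1$ and $Z_{uv}=-1$. If the coloring is proper but some cycle has two colors, put $+1$ and $-1$ alternately on its edges. In either case every nonzero row of $ZS$ is a difference of two seeds of one color. Then $\|ZS\|_{\max}<1/\kappa$ while $\|Z\|_{\max}=1$, a contradiction. So the coloring is cyclic. The "if" part of the second assertion follows from $\chi_\pi\le2\chi_o^2$. •

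Our lower bounds will concern a smaller quantity,

$$\sigma(G,S)=\sup\{\|Z\|_{\max}:\ Z\in\mathrm{Sym}(G),\ \|ZS\|_F\le1\},\qquad\sigma_p(G)=\inf_S\sigma(G,S).$$

Since $\|ZS\|_{\max}\le\|ZS\|_F$, we have $\sigma_p(G)\le\kappa_p(G)$. In the two main theorems, $c$ and $C$ are positive absolute constants and $n\ge1$ is arbitrary.

**Theorem 2.2.** Let $d\ge2$, and define $\rho$ by (1.2).

(a) If $p\ge Cd$, every $d$-degenerate graph on $n$ vertices satisfies $\kappa_p(G)\le p^{C}n^{C/\rho}$.

(b) If $p\ge d$, some $d$-degenerate graph on $n$ vertices satisfies $\sigma_p(G)\ge p^{-C}n^{c/\rho}$.

**Theorem 2.3.** Let $2\le k\le p<k(k+1)/2$.

(a) Every graph on $n$ vertices with $\chi_o(G)\le k$ satisfies $\kappa_p(G)\le k^{C}n^{Ck/p}$.

(b) Some chordal graph on $n$ vertices with $\chi_o(G)\le k$ satisfies $\sigma_p(G)\ge k^{-C}n^{ck/p}$.

A chordal graph with $\chi_o(G)\le k$ has treewidth at most $k-1$, so its growth factor is $1$ at $p=k(k+1)/2$. The upper end of the range in Theorem 2.3(b) is therefore exact.

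We close this section by showing that the lower bounds do not depend on malicious errors.

**Theorem 2.4.** Suppose that the errors are independent normal variables with mean $0$ and variance $\epsilon^2$. Let $x\le\sigma_p(G)$ be positive and finite. For any method with $p$ directions, even an adaptive and randomized one, there is an $H\in\mathrm{Sym}(G)$ on which, with probability at least $1/2$, some entry is wrong by at least $\epsilon x/3$.

**Proof.** Take $\epsilon=1$, and draw the unknowns independently from the centered normal law of variance $n^2x^2$. Condition on the method's random choices and on the data, and let $S$ be the directions used. Then $H$ is normal, and its inverse covariance is the quadratic form

$$Q(Z)=\|ZS\|_F^2+(nx)^{-2}\sum_eZ_e^2.$$

Since $\sigma(G,S)\ge x$, some $Z$ has $\|Z\|_{\max}=1$ and $Q(Z)\le2/x^2$. Hence some unknown has conditional variance at least $x^2/2$. It lies within $x/3$ of its estimate with probability at most $2/(3\sqrt\pi)<1/2$. Averaging gives a fixed $H$. •

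## 3. Patterns That Force Growth

Here is the idea. Suppose that many vertices, called hubs, are joined to one small set $B$. Some hub then has a seed that is a combination, with small coefficients, of the seeds of the others. The rows of $B$ say little about the edges of this hub, so those edges must be read from the hub's own row. If the hub also has many neighbors below it, the seeds of $B$ must use dimensions that those neighbors leave free. Repeating the construction exhausts the available dimensions.

Fix $p\ge2$ and a positive integer $x$, and put

$$\theta=3px,\qquad m=\theta^5,\qquad\lambda=\theta^3,\qquad D=\lambda^4.$$

**Lemma 3.1.** Suppose that $\sigma(G,S)\le x$. Let $B$ and $U$ be disjoint, completely joined vertex sets with $|B|\le p$ and $|U|=m$. For each $u\in U$, let $T(u)$ be a set of neighbors of $u$ outside $B\cup U$. Then there are a vertex $u\in U$ and vectors $y_a\in R^p$, $a\in B\cup\{u\}$, such that

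$$\langle y_a,s_{a'}\rangle=\delta_{aa'}\quad(a'\in B\cup\{u\}),\qquad |y_a|^2+\sum_{w\in T(u)}\langle y_a,s_w\rangle^2\le2px^2.\tag{3.1}$$

In particular, $\|y_a\|_1\le\theta$.

**Proof.** Put $K=\theta^4$. Perform the following step $K$ times: from the remaining vertices of $U$, remove a set whose seeds form a basis of largest volume for the span of the remaining seeds. Since $pK<m$, some vertex $u$ survives. By Cramer's rule, $s_u$ is a combination of each of these bases with coefficients in $[-1,1]$. Averaging the $K$ expressions gives

$$s_u=\sum_{u'\in U-u}\gamma_{u'}s_{u'},\qquad\sum\gamma_{u'}^2\le p/K.$$

Given $\xi\in R^{B\cup\{u\}}$ and $\zeta\in R^{T(u)}$, define a symmetric matrix by

$$Z_{ua}=\xi_a,\qquad Z_{uw}=\zeta_w,\qquad Z_{u'v}=-\gamma_{u'}\xi_v\quad(u'\in U-u,\ v\in B),$$

with zeros elsewhere. The rows of $ZS$ indexed by $B$ vanish. Row $u$ is $r=\sum\xi_as_a+\sum\zeta_ws_w$, row $w$ is $\zeta_ws_u$, and row $u'$ is $-\gamma_{u'}\sum_{v\in B}\xi_vs_v$. Therefore

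$$\|\xi\|_\infty^2\le x^2\Big(|r|^2+p|\zeta|^2+\frac{p^4}K\|\xi\|_\infty^2\Big).$$

As $x^2p^4/K\le1/2$, we obtain $\|\xi\|_\infty^2\le2px^2(|r|^2+|\zeta|^2)$.

Thus $\xi_a$ is a well-defined linear functional of the pair $(r,\zeta)$, of squared norm at most $2px^2$. Write it as $\xi_a=\langle y_a,r\rangle+\langle y'_a,\zeta\rangle$ with $|y_a|^2+|y'_a|^2\le2px^2$. Comparing coefficients gives $\langle y_a,s_{a'}\rangle=\delta_{aa'}$ and $(y'_a)_w=-\langle y_a,s_w\rangle$. •

We now define a *tower* $G_L$, a graph with certain vertices marked as *terminals*. Its base $G_0$, at level $0$, is either empty or consists of $t$ terminals together with, for each pair of them, $m$ new vertices joined to that pair. The latter graph is obtained from $K_t$ by the edge replacement in Coleman and Cai's NP-completeness proof.

For $i\ge1$, form $G_i$ as follows.

1. Take a *bundle* of $b_i$ new vertices and $m$ new *hubs*, all at level $i$. Join every hub to the whole bundle.
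2. Give each hub $D$ private copies of $G_{i-1}$, and join it to all their terminals.
3. Let the terminals of $G_i$ be the bundle together with the terminals of all the copies.

This is the *open* tower. In the *closed* tower, each bundle is made a clique and the hubs are terminals too. The *rank* $q$ is $\sum b_i$ for an open tower and $\sum(b_i+1)$ for a closed one.

**Lemma 3.2.** Let $G$ contain a tower with all $b_i\le p$ and with rank $q\le2p$. If $\sigma(G,S)\le x$, then $q\le p$. If in addition the base has $t$ terminals, then $t\le(4\theta)^{p-q}$.

**Proof.** In every copy of every $G_i$, $i\ge1$, select a hub $u$ and vectors $y_a$ by Lemma 3.1, taking $T(u)$ to be the terminals of its private copies. Descend from $G_L$ by repeatedly passing to a uniformly random private copy of the selected hub. Let $A_i$ consist of the terminals among the bundle and the selected hub met at level $i$. Let $A_0$ be the terminals of the base that is reached.

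Given the descent as far as level $i$, a terminal at level $j<i$ below the selected hub belongs to $A_j$ with probability at most $D^{j-i}$. By (3.1),

$$\mathbf E\sum_{0\le j<i\le L}\ \sum_{a\in A_i}\sum_{w\in A_j}D^{i-j}\langle y_a,s_w\rangle^2\le2px^2q\le\theta^2.$$

Fix a descent for which the sum is at most $\theta^2$. Then $|\langle y_a,s_w\rangle|\le\theta\lambda^{-2(i-j)}$ when $j<i$. When $j>i$, we use $|\langle y_a,s_w\rangle|\le\|y_a\|_1\le\theta$. Both cases give

$$\lambda^{i-j}|\langle y_a,s_w\rangle|\le\theta^{-2}\qquad(a\in A_i,\ w\in A_j,\ i\ge1,\ j\ne i).\tag{3.2}$$

Consider the $q\times q$ matrix $M_{aw}=\langle\lambda^iy_a,\lambda^{-j}s_w\rangle$, indexed by $A_1\cup\dots\cup A_L$. Its diagonal blocks are identity matrices. By (3.2), its off-diagonal absolute row sums are at most $q\theta^{-2}\le1/2$. Hence $M$ is nonsingular and $\|M^{-1}\|_\infty\le2$. The vectors $y_a$ are therefore independent, so $q\le p$, and their orthogonal complement $F$ has dimension $p-q$.

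For $z\in A_0$, solve $M\alpha=\beta$, where $\beta_a=\lambda^i\langle y_a,s_z\rangle$. By (3.2), $\|\alpha\|_\infty\le2\theta^{-2}$. The vector

$$s'_z=s_z-\sum_{j\ge1}\sum_{w\in A_j}\alpha_w\lambda^{-j}s_w$$

lies in $F$, and $\|s'_z-s_z\|_\infty\le2q\theta^{-2}/\lambda\le1/(12\theta)$.

For distinct $z,z'\in A_0$, apply Lemma 3.1 with $B=\{z,z'\}$. It gives a vector $y$ with $\|y\|_1\le\theta$ and $\langle y,s_z-s_{z'}\rangle=1$. Thus $\|s_z-s_{z'}\|_\infty\ge1/\theta$.

Consequently, in the maximum norm on $F$, the open balls of radius $5/(12\theta)$ about the points $s'_z$ are disjoint. They lie in the ball of radius $1+6/(12\theta)$ about the origin. Comparing volumes gives $t\le((12\theta+6)/5)^{p-q}\le(4\theta)^{p-q}$. •

**Proof of Theorems 2.2(b) and 2.3(b).** Fix $L$ and the $b_i$, with $b_i\le p$ and $q\le2p$. Use the empty base if $q>p$, and otherwise take $t=(4\theta)^{p-q}+1$. By Lemma 3.2, every graph containing this tower has $\sigma_p\ge x$.

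The numbers of vertices satisfy

$$|G_i|\le p+m+mD|G_{i-1}|\le\theta^{18}\max(1,|G_{i-1}|),$$

and a nonempty base has at most $mt^2$ vertices. Hence

$$|G_L|\le(12px)^\eta,\qquad\eta=18L+5+2\max(0,p-q).$$

Given $n$, put $x=\lfloor n^{1/\eta}/(12p)\rfloor$. If $x\ge1$, pad the tower to $n$ vertices with isolated vertices. If $x=0$, take the edgeless graph, for which a single diagonal entry shows that $\sigma_p\ge p^{-1/2}$. In both cases

$$\sigma_p(G)\ge\frac{n^{1/\eta}}{24p^{3/2}}.\tag{3.3}$$

For Theorem 2.2(b), take an open tower with $b_i=d$ and $L=\min(d,\lfloor p/d\rfloor+1)$. If $p<d^2$, then $p<q\le2p$; otherwise $q=d^2$. In either case $\eta\le41\rho$.

To see that this tower is $d$-degenerate, delete first the nonterminals of the bases, which have degree $2$. Next delete the base terminals, and then the hubs followed by the bundles of levels $1,2,\dots$ in turn. When it is deleted, a hub has only its $d$ bundle neighbors left. A terminal has one neighbor left at each higher level, and hence at most $L\le d$.

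For Theorem 2.3(b), let $L\le k$ be least such that

$$q=k+(k-1)+\dots+(k-L+1)>p.$$

Take the closed tower with $b_i=k-L+i-1$, which has this rank and an empty base. We have $q\le p+k\le2p$. Minimality of $L$ gives $(L-1)k/2\le p$, so $\eta\le59p/k$.

Delete the vertices in the same order. The remaining neighbors of a vertex at level $i$ lie among the associated bundle and the $L-i$ hubs above it, and these form a clique of size $k-1$. The graph is therefore chordal and $k$-colorable. Every proper coloring of a chordal graph is cyclic, since the vertices of any cycle contain a triangle. Finally $p<k^2$, so (3.3) gives the stated bound. •

## 4. Algorithms

Throughout this section $d\ge2$, and $G$ is a $d$-degenerate graph on $n$ vertices. Every set of $j$ vertices then spans at most $dj$ edges. We give one method for each term of $\rho$.

The first method uses $O(d)$ directions to find nearly all the unknowns accurately, and passes the few exceptions to a new set of directions. It is therefore enough to control the *sum* of the errors. We start with a scheme that treats all but a fraction $1/(8d)$ of the vertices.

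Put $\mu=4d+1$, and take five tables of $100\mu$ cells each. Every vertex will choose one cell in each table. Call a set of vertices *peelable* if each of its nonempty subsets has a member with three cells chosen by no other member of that subset.

```
Algorithm one_layer
  let each vertex choose its five cells independently and uniformly
  for t = 1 to T = ⌈log₂ 32d⌉ do
    for each vertex u of current degree at most 4d do
      U(u) ← u together with its current neighbors
    od
    delete all these vertices u simultaneously
  od
  X ← the undeleted vertices, and all u with U(u) not peelable
  while some vertex outside X has more than 2d G-neighbors in X do
    add it to X
  od
end one_layer
```

Deletion of low-degree vertices in rounds is used by Barenboim and Elkin [2010] and by Musco and Ramesh [2026]. Peelability is the unique-neighbor property familiar from expander codes (Sipser and Spielman [1996]). Let $a_v\in\{0,1\}^{500\mu}$ indicate the cells chosen by $v$.

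**Lemma 4.1.** The cells can be chosen so that $|X|\le n/(8d)$ and the following holds. Let $\mathcal Z\subseteq\mathrm{Sym}(G-X)$ be nonempty, and let $\beta_u$ be numbers such that

$$\Big\|\sum_{v\notin X}Z_{uv}a_v\Big\|_\infty\le\beta_u\qquad(Z\in\mathcal Z,\ u\notin X).$$

Then $\omega(e)=\sup_{Z\in\mathcal Z}|Z_e|$ satisfies $\sum_e\omega(e)\le2^{22}d^4\sum_u\beta_u$.

**Proof.** Suppose that a set of $j\ge2$ vertices has no member with three private cells. At least $3j$ of its $5j$ choices are then shared, so at least $3j/2$ of them repeat an earlier choice. Each choice does so with conditional probability at most $j/(100\mu)$. Hence $U(u)$ fails to be peelable with probability at most

$$\sum_{j=2}^{\mu}\Big(\frac{e\mu}j\Big)^j2^{5j}\Big(\frac j{100\mu}\Big)^{3j/2}\le\sum_{j\ge2}10^{-j}\frac j\mu<\frac1{40\mu}.$$

Fix the cells so that at most $n/(32d)$ of the sets $U(u)$ fail.

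Each round deletes at least half of the current vertices. So $X$ initially has size $j_0\le n/(16d)$. If the last loop adds $j$ vertices, counting the edges inside $X$ gives $2dj\le d(j_0+j)$. Thus $j\le j_0$, and $|X|\le n/(8d)$.

Let $u\notin X$. Order $U(u)-X$ as $v_1,v_2,\dots$ so that each $v_i$ has three cells chosen by no later member, and assign these cells to $v_i$. The assigned triples are disjoint. Averaging the three corresponding equations of row $u$ gives

$$\omega(uv_i)\le\beta_u+\frac13\sum_{v\ne v_i}c_i(v)\,\omega(uv),\tag{4.1}$$

where $c_i(v)$ counts the cells of the triple that $v$ chose. The vertices that contribute are earlier $v_j$ and neighbors of $u$ deleted in earlier rounds. By induction, all $\omega(e)$ are finite.

Put $\Omega_u=\sum_i\omega(uv_i)$, and sum (4.1) over $i$. On the right, each $v_j$ is counted at most twice, and each neighbor from an earlier round at most five times. Moving $\frac23\Omega_u$ to the left yields

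$$\Omega_u\le3\mu\beta_u+5\sum_{v\text{ from earlier rounds}}\omega(uv).$$

Let $F_t$ be the sum of $\Omega_u$ over the vertices outside $X$ from the first $t$ rounds. Each edge in the last sum is counted in $\Omega_v$, so

$$F_t\le6F_{t-1}+3\mu\sum_{u\text{ in round }t}\beta_u.$$

Every unknown of $G-X$ is counted in $F_T$, and $3\mu6^T\le15d(64d)^3\le2^{22}d^4$. •

Next we stack several such layers on the same directions. An additional pair of blocks in the seeds lets each row cancel the contribution of its own layer. Say that an unknown is *inside* a vertex set if both its indices belong to that set.

**Lemma 4.2.** For every integer $R\ge1$ there are at most $2300d$ directions, and a set $W$ of at most $n(2d)^{-R}$ vertices, such that $\mathrm{err}(e)\le(2d)^{24R}$ for every unknown $e$ not inside $W$.

**Proof.** Let $V_1=V(G)$. For $i\le R$, let $V_{i+1}$ be the set $X$ that Lemma 4.1 gives for $G[V_i]$. Put $Y=V_{R+1}$, so that $|Y|\le n(8d)^{-R}$. The *layer* $i(v)$ is the largest $i$ with $v\in V_i$. For $u\notin Y$, let $P(u)$ be the set of its neighbors in higher layers. The last loop of *one_layer* ensures that $|P(u)|\le2d$.

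Take $a_v$ from the application of Lemma 4.1 that produced the layer of $v$, with $a_v=0$ on $Y$. Choose the vectors $g_v$ independently and uniformly on the unit sphere of $R^{2d+2}$. Set

$$\tau_v=2^{i(v)-R-1},\qquad s_v=(a_v,\ g_v,\ \tau_vg_v).$$

These seeds have $2004d+504\le2300d$ entries.

Suppose that $\|ZS\|_{\max}\le1$. In row $u$, subtract $\tau_u$ times the second block from the third. This gives

$$\Big|\sum_vZ_{uv}(\tau_v-\tau_u)g_v\Big|\le2\sqrt{2d+2}\le4d,\tag{4.2}$$

and only edges between different layers occur in the sum. For such an edge, put $\phi(uv)=|\tau_v-\tau_u|\,\mathrm{err}(uv)$.

For $v\in P(u)$, let $\delta(u,v)$ be the length of the component of $g_v$ orthogonal to all the other $g_{v'}$, $v'\in P(u)$. Projecting (4.2) on that component gives

$$\phi(uv)\le\delta(u,v)^{-1}\Big(4d+\sum_{w:\,u\in P(w)}\phi(wu)\Big).$$

Expanding this recursion, we find

$$\sum\phi\ \le\ 4d\sum_{u_0u_1\dots u_j}\ \prod_{l=1}^j\delta(u_{l-1},u_l)^{-1},\tag{4.3}$$

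where the sum runs over paths with $j\ge1$ and strictly increasing layers.

Fix all the random vectors except $g_v$. Then $\delta(u,v)^2$ is at least the squared length of the projection of $g_v$ on a fixed three-dimensional subspace. That squared length has the beta law with parameters $3/2$ and $d-1/2$, and its reciprocal has mean $2d$. So the conditional mean of $\delta(u,v)^{-1}$ is at most $\sqrt{2d}\le d$.

In a product in (4.3), no factor after the $l$th involves $g_{u_l}$. Integrating over $g_{u_1},g_{u_2},\dots$ in that order therefore bounds the mean of the product by $d^j$. There are at most $n(2d)^j$ paths of length $j$, and $j\le R$. Also $|\tau_v-\tau_u|\ge2^{-R}$ for different layers. We can thus fix the $g_v$ so that the sum $\Xi$ of $\mathrm{err}$ over the edges between layers satisfies

$$\Xi\le2^R\cdot4dn\sum_{j=1}^R(2d^2)^j\le8dn(4d^2)^R.$$

Now use the first block. Lemma 4.1 applies within each layer outside $Y$, with $\beta_u$ equal to $1$ plus the sum of $\mathrm{err}$ over the edges from $u$ to other layers. The sum of $\mathrm{err}$ over all unknowns not inside $Y$ is therefore at most

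$$\Xi+2^{22}d^4(n+2\Xi)\le2^{27}d^5(4d^2)^Rn\le(8d)^{11R}n.$$

At most $n(8d)^{-R}$ of these unknowns have $\mathrm{err}(e)>(8d)^{12R}$. Let $W$ consist of $Y$ and their indices. Then $|W|\le3n(8d)^{-R}\le n(2d)^{-R}$, and $(8d)^{12R}\le(2d)^{24R}$. •

**Theorem 4.3.** If $J$ is a positive integer and $p\ge2300dJ$, then

$$\kappa_p(G)\le(2d)^{24}\,n^{24/J}.$$

**Proof.** Let $R$ be the least positive integer with $(2d)^{RJ}>n$, so that $(2d)^R\le2d\,n^{1/J}$. Put $W_0=V(G)$. For $j=1,\dots,J$, apply Lemma 4.2 to $G[W_{j-1}]$, obtaining $W_j$, and extend its directions by zero outside $W_{j-1}$.

For these directions, the rows indexed by $W_{j-1}$ involve only unknowns inside $W_{j-1}$. So the bound of Lemma 4.2 holds in $G$ for every unknown inside $W_{j-1}$ but not inside $W_j$. Since $W_J$ is empty, this covers all the unknowns. •

The second method applies once $p$ exceeds $d^2$ by a small margin. It reads every unknown from a single row. Order the vertices so that each has at most $d$ earlier neighbors, called its *parents*.

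```
Algorithm orthogonal_seeds
  for each vertex v, in order, do
    E(v) ← a subspace of dimension p − d² − d orthogonal to the
           seeds of the parents of v and of their parents
    s_v ← a uniformly random unit vector in E(v)
  od
end orthogonal_seeds
```

This is a vector analogue of the colorings of oriented graphs used by Albertson et al. [2004]. Choosing random orthogonal vectors in sequence is an idea of Lovász, Saks, and Schrijver [1989]. What we need in addition is a bound on the conditioning.

**Theorem 4.4.** If $t=p-d^2-2d\ge d$, then

$$\kappa_p(G)\le5d\sqrt p\;n^{1/t}.$$

**Proof.** Let $u$ have parents $v_1,\dots,v_j$, in order. Their seeds are independent with probability one. Fix $l\le j$, and let $y$ be the vector in their span with $\langle y,s_{v_i}\rangle=\delta_{il}$. Both $s_u$ and the seeds of the later neighbors of $u$ are orthogonal to this span. Hence $Z_{uv_l}=\langle y,(ZS)_u\rangle$, and $\mathrm{err}(uv_l)\le\sqrt p\,|y|$. Likewise $Z_{uu}=\langle s_u,(ZS)_u\rangle$, so $\mathrm{err}(uu)\le\sqrt p$. It remains to bound $|y|$.

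Let $F_i$ be the span of $s_{v_1},\dots,s_{v_i}$, and let $r_i$ be the component of $s_{v_i}$ orthogonal to $F_{i-1}$. Then $y=y_j$, where

$$y_l=\frac{r_l}{|r_l|^2},\qquad y_i=y_{i-1}-\langle y_{i-1},s_{v_i}\rangle\frac{r_i}{|r_i|^2}\quad(i>l).$$

In particular, $|y_i|^2=|y_{i-1}|^2+\langle y_{i-1},s_{v_i}\rangle^2/|r_i|^2$.

Condition on the seeds before $v_i$, and write $s_{v_i}=g/|g|$ with $g$ standard normal in $E(v_i)$. Put $\nu=t+1$. Since $\dim F_{i-1}\le d-1$, the space $E(v_i)$ contains a subspace $E_0\perp F_{i-1}$ of dimension $\nu$ and codimension $d-1$. If $g_0$ is the projection of $g$ on $E_0$, then $|r_i|\ge|g_0|/|g|$. Moreover $y_{i-1}\in F_{i-1}$, so $\langle y_{i-1},g\rangle$ is independent of $g_0$.

Write $X_b=1+\chi_b^2/\chi_\nu^2$, with independent chi-squared variables. We have shown that, conditionally on the past, $|y_l|^2$ is stochastically at most $X_{d-1}$, and each ratio $|y_i|^2/|y_{i-1}|^2$ is stochastically at most $X_1$. For $1\le b\le\nu$, the beta integral gives

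$$\mathbf E\,X_b^{t/2}=\frac{\Gamma(\frac12)\,\Gamma(\frac{\nu+b}2)}{\Gamma(\frac{b+1}2)\,\Gamma(\frac\nu2)}\le2\nu^{b/2}.$$

Here we used $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$ and $\Gamma(\frac{b+1}2)\ge\frac12\Gamma(\frac12)$. It follows that $\mathbf E|y|^t\le(2\nu)^d$.

Summing over the at most $dn$ edges, we find a choice of seeds for which every $y$ satisfies

$$|y|\le(dn)^{1/t}(2t+2)^{d/t}\le\tfrac32(2d+2)\,n^{1/t}\le5d\,n^{1/t}.\qquad\bullet$$

**Proof of Theorems 2.2(a) and 2.3(a).** Let $p\ge2300d$. If $p\le d^2+4d$, then $\rho\le5p/d$, and we apply Theorem 4.3 with $J=\lfloor p/(2300d)\rfloor$. If $p>d^2+4d$, then $\rho\le2(p-d^2)\le4(p-d^2-2d)$, and we apply Theorem 4.4. This proves Theorem 2.2(a).

If $\chi_o(G)\le k$, any two color classes induce a forest. Any $j$ vertices then span at most $(k-1)j$ edges, so $G$ is $2k$-degenerate. For $p\ge4600k$, apply Theorem 4.3 with $d=2k$. For $k\le p<4600k$, the bound $\kappa_p(G)\le n$ from Theorem 1.1 suffices. •

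## 5. Concluding Remarks

We have determined, up to a constant factor in the exponent, how far additional gradient differences can reduce the worst-case growth of error. This gives an asymptotic answer to the question of whether general elimination is worthwhile. Suppose that $r$ directions determine a pattern in exact arithmetic. By Theorem 4.3, for every $\ell\ge1$, $O(r\ell)$ directions hold the growth to $(4r)^{24}n^{1/\ell}$, however large the cyclic chromatic number may be. On the other hand, when bounded growth is required on all chordal patterns of a given clique number, elimination cannot save even one direction over path coloring.

The lower bounds concern the worst pattern in a class; a particular pattern may be much easier. The model treats absolute errors in the differences, and takes the recovery arithmetic to be exact. The constants in Theorem 4.3 are far too large for practice. Those in Theorem 4.4 are modest, and by (3.3) its exponent is within a factor tending to $2$ of the best possible as $(p-d^2)/d$ grows.

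Two ranges remain open. For $d$-degenerate patterns we have no matching upper bound when $p$ is close to $d+1$. For general patterns with $\chi_o(G)\le k$, the number of directions at which polynomial growth ends lies between $k(k+1)/2$ and $2k^2-k$. It would be interesting to know whether it equals the largest path chromatic number in the class, as it does for chordal patterns.
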